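# A median argument for the complexity of timeline-based planning games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timeline-based planning game, a controller and its environment jointly build a plan over discrete time, and the controller tries to satisfy a set of synchronisation rules. Gigante, Montanari, Cialdea Mayer, Orlandini and Reynolds showed that the existence of a winning strategy can be decided in doubly exponential time. The known proofs rest on data structures designed to compress the distant past of a play. We give a short, self-contained proof that needs no such design. We check each rule with the plain subset construction, applied twice, which appears to cost one exponential too many. We then observe that the median of three partial matches of an existential statement is again a partial match, and deduce that only doubly exponentially many states are reachable. The proof covers the games as originally defined, with unrestricted rules and numbers in binary, and it yields a finite-state controller whenever a winning strategy exists.

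## 1 Introduction

Timeline-based planning [10] describes a system by the values that its state variables take over time. The acceptable evolutions are specified by *synchronisation rules*. A rule requires that each interval of a given kind, called a *trigger*, be accompanied by other intervals at suitable positions and distances. To account for a nondeterministic environment, Gigante et al. [7] introduced *timeline-based planning games*. The final theorem of their paper states that deciding whether the controller has a winning strategy is in 2EXPTIME.

The difficulty lies in the memory needed to evaluate the rules. Any number of triggers may be pending at once, and each has a set of partial matches, drawn from an exponentially large supply. Recording which of these sets occur seems to require triply exponentially many states.

Earlier proofs avoid this by designing a more economical record. The argument outlined in [7], and developed in [6, 8], stores a recent window of the plan exactly and the remaining history symbolically. It then applies ATL\* model checking. The journal version [8], which reformulates the rounds of the game, also proves a matching lower bound. The automaton for solution plans of Della Monica et al. [3] is doubly exponential but nondeterministic, so it cannot serve directly as an arena. The work closest to ours is that of Acampora et al. [1], who build a deterministic automaton of doubly exponential size and solve a reachability game on it. They represent partial matches by difference bound matrices and group them by the age of their trigger, up to a window. Two further components of the state, indexed by existential statements, account for older triggers.

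This paper shows that the naive record is already small enough. We represent a partial match by a vector of clocks, and we express all the constraints as implications between thresholds on these clocks. Such implications are preserved by taking medians. Consequently, among the triggers that still have a partial match of a given statement, those that have any particular one are consecutive in time. This leaves only exponentially many distinct sets of partial matches at any moment (Lemma 9). We need no window, no decomposition of the rules, and no separate treatment of old triggers. Since the automaton merges only triggers whose sets are equal, its correctness is immediate.

Several ingredients come from earlier work. Tracking sets of partial matches in a deterministic automaton, and using that automaton as the arena, follows [1]. Arguments that order partial matches are used to obtain small automata for qualitative problems [2, 4]. Closure under the median, and its connection with row convexity, are classical in constraint satisfaction [5, 9, 12]. The game is solved by standard attractor computations [11]. Our contribution is the use of median closure to bound the double subset construction. No result from these works is assumed.

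Sections 2 and 3 recall plans and games. Section 4 constructs the automaton, Section 5 derives the theorem, and Section 6 concludes.

## 2 Timeline-based planning

We follow the definitions of [7]. Time is discrete, and all numbers in the input are written in binary.

**Definition 1 (State variables and plans).** A *state variable* $x$ consists of a finite non-empty domain $V_x$ and, for each $v\in V_x$, a set $T_x(v)\subseteq V_x$ of allowed successors, an interval $D_x(v)$ of allowed durations (possibly unbounded), and a tag $\gamma_x(v)\in\{\mathsf c,\mathsf u\}$.

A *token* for $x$ has a value in $V_x$ and occupies an interval $[s,e)$, where $s<e$ are natural numbers, its *start* and *end*. A *timeline* for $x$ of *horizon* $h\ge0$ is a sequence of tokens for $x$ whose intervals partition $[0,h)$. A *plan* consists of one timeline for each variable, all with the same horizon.

A *synchronisation rule* has one of the forms

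$$a_0[x_0=v_0]\longrightarrow\mathcal E_1\vee\dots\vee\mathcal E_k \qquad\text{or}\qquad \top\longrightarrow\mathcal E_1\vee\dots\vee\mathcal E_k ,$$

where each *existential statement* $\mathcal E_i$ has the form $\exists a_1[x_1=v_1]\dots a_m[x_m=v_m]\,.\,\mathcal C$, with $m\ge0$. A *name* $a[x=v]$ ranges over the tokens for $x$ with value $v$.

The *terms* of a statement are the start $\mathsf s(a)$ and the end $\mathsf e(a)$ of each of its names, including the trigger $a_0$ if there is one, together with a term $\mathsf o$ for time $0$. The clause $\mathcal C$ is a conjunction of *atoms* $y\le_{[l,u]}z$, where $y,z$ are terms, $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$. Such an atom means $l\le z-y\le u$. The pointwise atoms of [7] confine an endpoint $z$ to an interval of times, so we write them as $\mathsf o\le_{[l,u]}z$.

A *match* of a statement in a plan maps its terms to times so that $\mathsf o$ is mapped to $0$, the two terms of each name $a[x=v]$ are mapped to the start and end of one token for $x$ with value $v$, and all atoms hold. A rule with a trigger is *satisfied* if, for each token for $x_0$ with value $v_0$, some $\mathcal E_i$ has a match that assigns that token to $a_0$. A triggerless rule is satisfied if some $\mathcal E_i$ has a match.

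**Definition 2 (Problems and solutions).** A *planning problem* is a pair $P=(SV,S)$ of a finite set of state variables and a finite set of rules. A plan is a *solution* of $P$ if it respects every $T_x$ and $D_x$ and satisfies every rule in $S$.

## 3 Timeline-based planning games

**Definition 3 (Games and partial plans).** A *game* $G=(SV_C,SV_E,\mathcal S,\mathcal D)$ consists of disjoint sets of *controlled* and *external* variables, with union $SV$, and sets of *system* and *domain* rules over $SV$.

A *partial plan* $\Pi$ consists of a current time $\mathsf{now}$ and a timeline for each variable. Each timeline is either *closed*, meaning that its horizon is $\mathsf{now}$, or *open*, meaning that its last token started before $\mathsf{now}$ and has no end yet. The *closure* of $\Pi$ is the plan obtained by ending all such tokens at $\mathsf{now}$. We call $\Pi$ *admissible* if its closure is a solution of $(SV,\mathcal D)$, and *successful* if its closure is a solution of $(SV,\mathcal D\cup\mathcal S)$.

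The players are the controller, *Charlie*, and the environment, *Eve*. The action $\mathsf{start}(x,v)$ belongs to Charlie if $x\in SV_C$, and to Eve otherwise. The action $\mathsf{end}(x,v)$ belongs to Charlie if $\gamma_x(v)=\mathsf c$, and to Eve otherwise.

**Definition 4 (Rounds).** A *round* is a move of Charlie followed by a move of Eve, of one of two kinds:

1. $\mathsf{play}(\mathsf{now},A_C)$ and $\mathsf{play}(t,A_E)$, with $t=\mathsf{now}$;
2. $\mathsf{wait}(t')$ and $\mathsf{play}(t,A_E)$, with $\mathsf{now}<t'$ and $\mathsf{now}\le t\le t'$. In this case we put $A_C=\varnothing$.

Here $A_C$ and $A_E$ are possibly empty sets of actions of the respective players, each with at most one action per variable. The round is *applicable* to $\Pi$ if both of the following hold:

- $A_C\cup A_E$ contains a start action for $x$ exactly when the timeline of $x$ is closed;
- it contains $\mathsf{end}(x,v)$ only if it also contains $\mathsf{start}(x,v)$, or the timeline of $x$ is open with last value $v$.

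To apply the round, each start action appends an open token, then each end action ends the corresponding open token at time $t+1$, and finally $\mathsf{now}$ becomes $t+1$. A move of Charlie is applicable if it is part of some applicable round.

Nothing below changes if a single move is allowed to both start and end a token.

A *strategy* for Charlie maps each partial plan to an applicable move. A strategy for Eve maps each partial plan and applicable move of Charlie to a move that completes an applicable round. Two strategies determine a *play*, that is, an infinite sequence of partial plans beginning with the empty one, $\Pi_\varnothing$, in which $\mathsf{now}=0$.

**Definition 5 (Winning strategies).** A strategy for Eve is *admissible* if its play against every strategy for Charlie contains an admissible partial plan. A strategy for Charlie is *winning* if its play against every admissible strategy for Eve contains a successful partial plan.

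## 4 Recognising solution plans

In this section we build a deterministic automaton that tells whether a plan is a solution of a given problem $P$.

### 4.1 Plans as words

An *event* is one of the symbols $\mathsf{init}$, $\mathsf{start}(x,v)$ and $\mathsf{end}(x,v)$, and a *letter* is a set of events. The *word* of a plan of horizon $h$ is $w_0\dots w_h$. The letter $w_p$ contains $\mathsf{init}$ if $p=0$, and it contains $\mathsf{start}(x,v)$ (resp., $\mathsf{end}(x,v)$) if a token for $x$ with value $v$ starts (resp., ends) at time $p$.

We first turn durations and value transitions into rules. For every $x$ and $v$, we add

$$a[x=v]\longrightarrow \mathsf s(a)\le_{D_x(v)}\mathsf e(a),$$

$$a[x=v]\longrightarrow \mathsf o\le_{[0,0]}\mathsf s(a)\ \vee\bigvee_{v'\,:\,v\in T_x(v')}\exists b[x=v']\,.\ \mathsf e(b)\le_{[0,0]}\mathsf s(a).$$

A plan is now a solution exactly when it satisfies all the rules. To every statement we also add the redundant atom $\mathsf s(a)\le_{[1,\infty]}\mathsf e(a)$ for each of its names $a$. These changes increase the size of $P$ polynomially. Let $n$ be the resulting size, and let $K\le2^n$ be the maximum of $1$ and all finite bounds in the atoms.

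Each term has an associated event. We set $\mathrm{ev}(\mathsf o)=\mathsf{init}$ and, for a name $a[x=v]$, we set $\mathrm{ev}(\mathsf s(a))=\mathsf{start}(x,v)$ and $\mathrm{ev}(\mathsf e(a))=\mathsf{end}(x,v)$. A map $f$ from the terms of a statement to $\{0,\dots,h\}$ is a match if and only if:

- **(M1)** $\mathrm{ev}(z)\in w_{f(z)}$ for every term $z$;
- **(M2)** $\mathrm{ev}(\mathsf e(a))\notin w_p$ for every name $a$ and every $p$ with $f(\mathsf s(a))<p<f(\mathsf e(a))$;
- **(M3)** $f(y)+l\le f(z)\le f(y)+u$ for every atom $y\le_{[l,u]}z$.

Indeed, a token for $x$ with value $v$ ends at the first occurrence of $\mathsf{end}(x,v)$ strictly after its start.

From now on we fix one rule. Its *anchor* $z_*$ is the term $\mathsf s(a_0)$, or $\mathsf o$ if the rule is triggerless. A *trigger position* of a word is a position $p$ with $\mathrm{ev}(z_*)\in w_p$. In both cases, the rule is satisfied if and only if, for every trigger position $p$, one of its statements has a match $f$ with $f(z_*)=p$.

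### 4.2 Partial matches and their medians

To search for a match of a statement $\mathcal E$ from left to right, we give each term a clock. The clock shows $-1$ until the time guessed for the term. It then counts $0,1,2,\dots$ and stops at $K$.

**Definition 6 (Runs).** A *configuration* of $\mathcal E$ is a map from its terms to $\{-1,0,\dots,K\}$. It is *complete* if it does not take the value $-1$. We write $Q_{\mathcal E}$ for the set of configurations.

A *run* of $\mathcal E$ on a word $w_0\dots w_t$ is a sequence of configurations $q_{-1},q_0,\dots,q_t$ such that $q_{-1}$ is constantly $-1$ and, for every $0\le p\le t$:

- **(R0)** for every term $z$, the pair $(q_{p-1}(z),q_p(z))$ is one of
 $$(-1,-1),\ (-1,0),\ (0,1),\ \dots,\ (K-1,K),\ (K,K);$$
- **(R1)** for every term $z$ with $\mathrm{ev}(z)\notin w_p$,
 $$q_p(z)\ge0\ \Rightarrow\ q_p(z)\ge1;$$
- **(R2)** for every name $a$ with $\mathrm{ev}(\mathsf e(a))\in w_p$,
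 $$q_p(\mathsf s(a))\ge1\ \Rightarrow\ q_p(\mathsf e(a))\ge0;$$
- **(R3)** for every atom $y\le_{[l,u]}z$,
 $$q_p(z)\ge0\ \Rightarrow\ q_p(y)\ge l\qquad\text{and}\qquad q_p(y)\ge u\ \Rightarrow\ q_p(z)\ge0.$$

The run is *anchored at $p$* if $q_p(z_*)=0$.

**Lemma 7.** *Let $w_0\dots w_h$ be the word of a plan. Then $\mathcal E$ has a match $f$ with $f(z_*)=p$ if and only if it has a run on this word that is anchored at $p$ and ends in a complete configuration.*

*Proof.* Consider the sequences that start from $q_{-1}$, obey (R0), and end in a complete configuration. They correspond bijectively to the maps $f$ from terms to $\{0,\dots,h\}$, where $f(z)$ is the unique position at which the clock of $z$ shows $0$. Under this correspondence,

$$q_i(z)\ge m\iff f(z)+m\le i\qquad(0\le i\le h,\ 0\le m\le K).$$

Thus (R1) says that $f(z)\ne i$ whenever $\mathrm{ev}(z)\notin w_i$, which is (M1). Likewise, (R2) says that $f(\mathsf s(a))<i$ implies $f(\mathsf e(a))\le i$ whenever $\mathrm{ev}(\mathsf e(a))\in w_i$, which is (M2).

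The first half of (R3) says that $f(z)\le i$ implies $f(y)+l\le i$, for all $i\le h$. This is equivalent to $f(y)+l\le f(z)$, as one sees by taking $i=f(z)$. The second half says that $f(y)+u\le i$ implies $f(z)\le i$, for all $i\le h$. This is equivalent to $f(z)\le f(y)+u$: take $i=f(y)+u$ if that is at most $h$, and otherwise both conditions hold trivially. Hence (R3) is (M3). ∎

The *median* of three runs on the same word is obtained by taking, for each position and each term, the median of the three clock values.

**Lemma 8.** *The median of three runs of $\mathcal E$ on a word is a run of $\mathcal E$ on that word.*

*Proof.* The initial configuration is preserved. The pairs listed in (R0) form a chain in the componentwise order, so the componentwise median of three of them is the middle one.

Every other requirement has the form $q_p(y)\ge m\Rightarrow q_p(z)\ge m'$, and the same requirements apply to all three runs. If the median satisfies the premise, then at least two of the runs do. Those two runs satisfy the conclusion, and hence so does the median. ∎

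### 4.3 The subset construction

Let $Q$ be the disjoint union of the sets $Q_{\mathcal E}$ over the statements of the rule. For a word $w$, define:

- $U(w)\subseteq Q$, the set of last configurations of all runs of these statements on $w$;
- $X_p(w)\subseteq Q$, the set of last configurations of those runs that are anchored at $p$;
- $\mathcal F(w)=\{X_p(w) : p\text{ is a trigger position of }w\}$.

The pair $(U(w),\mathcal F(w))$ is the *summary* of $w$. By Lemma 7,

$$\text{a plan with word $w$ satisfies the rule}\iff\text{every member of $\mathcal F(w)$ contains a complete configuration.}\tag{1}$$

Summaries can be updated letter by letter. For the empty word, $U$ consists of the initial configurations and $\mathcal F=\varnothing$. For $X\subseteq Q$, let $\mathrm{post}_\sigma(X)$ be the set of configurations that (R0)–(R3) allow after a member of $X$ when the letter $\sigma$ is read. Directly from the definitions,

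$$
\begin{aligned}
U(w\sigma)&=\mathrm{post}_\sigma(U(w)),\\
\mathcal F(w\sigma)&=\{\mathrm{post}_\sigma(X):X\in\mathcal F(w)\}\ \cup\ \big\{\{q\in U(w\sigma):q(z_*)=0\}\big\},
\end{aligned}\tag{2}
$$

where the last member is included only if $\mathrm{ev}(z_*)\in\sigma$.

As a family of subsets of $Q$, the set $\mathcal F(w)$ might be expected to have doubly exponentially many members. The following lemma, which is the heart of the proof, rules this out.

**Lemma 9.** *For every word $w$, we have $|\mathcal F(w)|\le M$, where $M=\prod_{\mathcal E}(2|Q_{\mathcal E}|+2)$ and the product ranges over the statements of the rule.*

*Proof.* Fix a statement $\mathcal E$ and put $Y_p=X_p(w)\cap Q_{\mathcal E}$. We claim that

$$\text{if }\ i<j<k,\quad q\in Y_i\cap Y_k\quad\text{and}\quad Y_j\ne\varnothing,\quad\text{then }\ q\in Y_j .$$

Take runs of $\mathcal E$ anchored at $i$, $j$ and $k$, with the first and the third ending in $q$. Their median is a run by Lemma 8. It ends in $q$, because two of the three runs do. At position $j$, the clock of $z_*$ is positive in the first run, $0$ in the second, and $-1$ in the third. So the median is anchored at $j$, which proves the claim.

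Now list the non-empty sets $Y_p$ in order of increasing $p$. By the claim, the entries containing a given configuration are consecutive, so each configuration enters at most once and leaves at most once. The list therefore changes at most $2|Q_{\mathcal E}|$ times. Counting the empty set too, $Y_p$ takes at most $2|Q_{\mathcal E}|+2$ values. Since $X_p(w)$ is determined by its intersections with the sets $Q_{\mathcal E}$, the bound follows. ∎

**Theorem 10.** *Given a planning problem $P$, one can construct in doubly exponential time a deterministic finite automaton that accepts the word of a plan if and only if that plan is a solution of $P$.*

*Proof.* A statement with $r$ terms has $(K+2)^r$ configurations, and the statements of a rule have $O(n)$ terms in total. Hence $|Q|\le M\le2^{O(n^2)}$. By Lemma 9, a summary consists of at most $M+1$ subsets of $Q$, so it can be written with $2^{O(n^2)}$ bits.

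The state of the automaton after reading $w$ is the tuple of the summaries of $w$, one for each rule. Transitions are given by (2), and a state is accepting if the condition in (1) holds for every rule. There are $2^{2^{O(n^2)}}$ reachable states and exponentially many letters, and each transition is computable in exponential time. A search from the initial state thus builds the automaton in doubly exponential time. ∎

## 5 Decidability and complexity

We now fix a game $G$ and apply Theorem 10 to the problems $(SV,\mathcal D)$ and $(SV,\mathcal D\cup\mathcal S)$. The two automata give a finite arena as follows.

The *frontier* of a partial plan $\Pi$ records whether $\mathsf{now}=0$ and, if not, the last value of each timeline and whether that timeline is open. Let $w_0\dots w_{\mathsf{now}}$ be the word of the closure of $\Pi$. A *position* is a triple consisting of a frontier and a state of each automaton. The position $[\Pi]$ consists of the frontier of $\Pi$ and the two states reached on $w_0\dots w_{\mathsf{now}-1}$. There are doubly exponentially many positions, and they carry all the information we need.

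First, the frontier determines the missing letter $w_{\mathsf{now}}$. This letter is $\{\mathsf{init}\}$ if $\mathsf{now}=0$, and otherwise it consists of the events $\mathsf{end}(x,v)$ with $v$ the last value of $x$. By feeding it to the two automata, we compute sets of positions $\mathit{Adm}$ and $\mathit{Suc}$ such that $\Pi$ is admissible exactly when $[\Pi]\in\mathit{Adm}$, and successful exactly when $[\Pi]\in\mathit{Suc}$.

Second, consider a round in which Charlie does not wait. Its applicability and the new frontier depend only on $A_C$, $A_E$ and the old frontier. So does the one further letter that the automata must read. That letter consists of the start actions of the round, the events $\mathsf{end}(x,v)$ for the closed timelines of $\Pi$ with last value $v$, and $\mathsf{init}$ if $\mathsf{now}=0$. Hence $[\Pi]$, $A_C$ and $A_E$ determine the next position.

When such a round is applicable at a position, we call $A_C$ an *option* and $A_E$ a *reply* to it. Every position has an option, since each player can just start a token on each of their closed timelines.

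We define two sets of positions:

- $W$ is the least set that contains $\mathit{Suc}$ and every position having an option all of whose replies lead into $W$.
- $L$ is the least set that contains $\mathit{Adm}\setminus W$ and every position outside $W$ at which each option has a reply leading into $L$.

Both are computed by iteration, starting from $\mathit{Suc}$ and from $\mathit{Adm}\setminus W$, respectively. The *rank* of a member is the stage at which it is added. Note that $W\cap L=\varnothing$ and $\mathit{Adm}\subseteq W\cup L$.

**Lemma 11.** *Charlie has a winning strategy if and only if $[\Pi_\varnothing]\notin L$. In that case he has one that never waits and chooses its actions from the current position alone.*

*Proof.* Suppose that $[\Pi_\varnothing]\notin L$. Charlie plays as follows, without ever waiting. In $W\setminus\mathit{Suc}$, he picks an option all of whose replies lead to members of $W$ of lower rank. Outside $W\cup L$, he picks an option with no reply leading into $L$, which exists by the definition of $L$. Elsewhere he picks any option.

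Against an admissible strategy for Eve, the play visits $\mathit{Adm}\subseteq W\cup L$. Its first position in $W\cup L$ cannot lie in $L$, by the assumption on $[\Pi_\varnothing]$ and by Charlie's choices. It therefore lies in $W$, and from there the rank decreases until $\mathit{Suc}$ is reached. So the strategy is winning.

Conversely, suppose that $[\Pi_\varnothing]\in L$. Eve always uses the timestamp $\mathsf{now}$, and she answers an applicable wait move as she would answer $\mathsf{play}(\mathsf{now},\varnothing)$. By Definition 4, the two rounds have the same applicability conditions on their actions and the same outcome. So we only need to give her replies to options. In $L\setminus\mathit{Adm}$, she picks a reply leading to a member of $L$ of lower rank. At any other position outside $W$, she picks a reply leading outside $W$, which exists by the definition of $W$. In $W$ she picks any reply.

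Against every strategy for Charlie, the rank decreases until $\mathit{Adm}$ is reached, so Eve's strategy is admissible. Moreover, the play never enters $W$, which contains $\mathit{Suc}$. Hence no strategy for Charlie is winning. ∎

We obtain the theorem of [7], together with a controller.

**Theorem 12.** *Deciding whether Charlie has a winning strategy in a given timeline-based planning game is in 2EXPTIME. If he has one, a finite-state controller implementing a winning strategy can be computed in doubly exponential time.*

*Proof.* By Theorem 10, the positions and the exponentially many options and replies at each of them can be listed in doubly exponential time. The sets $W$ and $L$, with their ranks, are computed in time polynomial in the length of this list. Lemma 11 then gives the answer. The controller stores the current position, outputs the option chosen in that lemma, and updates the position on reading Eve's reply. ∎

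## 6 Conclusions and future work

We have reproved the 2EXPTIME upper bound for timeline-based planning games from a single structural fact: the partial matches of an existential statement are closed under medians. Because of this fact, the direct subset construction has only doubly exponentially many reachable states, and two attractor computations finish the proof.

The counting argument uses nothing about the tests (R1)–(R3) except that they are implications between thresholds. It would be interesting to know which extensions of the rule language can be expressed in this form, since they would inherit the same upper bound.

## References

1. R. Acampora, L. Geatti, N. Gigante, A. Montanari, and V. Picotti. Controller synthesis for timeline-based games. *Logical Methods in Computer Science*, 20(3):17:1–17:30, 2024. Preliminary version in *GandALF 2022*, EPTCS 370, pages 131–146.
2. D. Della Monica, N. Gigante, S. La Torre, and A. Montanari. Complexity of qualitative timeline-based planning. In *TIME 2020*, LIPIcs, article 16, 2020.
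3. D. Della Monica, N. Gigante, A. Montanari, and P. Sala. A novel automata-theoretic approach to timeline-based planning. In *KR 2018*, 2018.
4. D. Della Monica, A. Montanari, and P. Sala. Synthesis of timeline-based planning strategies avoiding determinization. arXiv:2507.17988, 2025.
5. Y. Deville, O. Barette, and P. Van Hentenryck. Constraint satisfaction over connected row-convex constraints. *Artificial Intelligence*, 109(1–2):243–271, 1999.
6. N. Gigante. *Timeline-based Planning: Expressiveness and Complexity*. PhD thesis, University of Udine, 2019.
7. N. Gigante, A. Montanari, M. Cialdea Mayer, A. Orlandini, and M. Reynolds. A game-theoretic approach to timeline-based planning with uncertainty. In *TIME 2018*, LIPIcs 120, article 13, 2018. arXiv:1807.04837.
8. N. Gigante, A. Montanari, A. Orlandini, M. Cialdea Mayer, and M. Reynolds. On timeline-based games and their complexity. *Theoretical Computer Science*, 815:247–269, 2020.
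9. P. Jeavons, D. Cohen, and M. C. Cooper. Constraints, consistency and closure. *Artificial Intelligence*, 101(1–2):251–265, 1998.
10. N. Muscettola. HSTS: Integrating planning and scheduling. In *Intelligent Scheduling*. Morgan Kaufmann, 1994.
11. W. Thomas. On the synthesis of strategies in infinite games. In *STACS 1995*, LNCS 900, pages 1–13, 1995.
12. P. van Beek and R. Dechter. On the minimality and global consistency of row-convex constraint networks. *Journal of the ACM*, 42(3):543–561, 1995.
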